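# On Reverse Shrinkage and Shrinkage Overshoot under Arbitrary Priors in the Normal Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jordan (2023) showed that a normal prior can move a component of a linear model estimate away from the prior mean, or across it. We study these effects for the posterior mean under an arbitrary proper prior, assuming normal errors and a design of full column rank. For a component that takes both signs a priori, we prove a dichotomy. Either the prior has a specific reflection symmetry and overshoot is absent, or both effects occur, with unbounded amplification factor, at all but a discrete set of higher shrinkage levels. Priors with independent nondegenerate components lack this symmetry, whatever their tails, unless the relevant column of the design is orthogonal to the others. For symmetric priors of this kind, we also give conditions for amplification when all initial estimates are positive. Finally, for almost every design, the priors that never amplify a component of the maximum likelihood estimate, at any error variance, are exactly the mixtures of uniform distributions on centered ellipsoids with the shape of the likelihood contours.

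**Key words:** shrinkage, posterior mean, non-normal prior, reflection group, educational testing.

## 1. Introduction

A shrinkage estimate is commonly read as a compromise between data and prior. With one normal observation and a symmetric unimodal prior, this reading is correct: the posterior mean lies between the prior center and the observation (Andrews, Arnold, & Krutchkoff, 1972; Chambers & Healy, 2012).

Now consider a test with one numerical item, one verbal item and one item that loads on both abilities. All nonzero loadings and all error variances equal one. Anna's maximum likelihood estimate (MLE) is $(0.2,\,2.2)$. A standard normal prior turns it into $(0.4,\,1.4)$, which doubles her numerical score. Clara's MLE is $(-0.2,\,1.8)$ and becomes $(0.1,\,1.1)$, so her numerical score changes sign. Jordan (2023) calls these effects *reverse shrinkage* and *shrinkage overshoot*. His Theorems 1, 2 and 4 give conditions on the design under which such responses exist for a normal prior. Chen, Gong, and Xie (2020) analyze the related discrepant posterior phenomenon. For normal priors, they show that it is absent in all directions only if the prior and likelihood covariances are proportional.

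These results rest on the linearity of the estimate. They leave open whether a Laplace, Student, horseshoe or bounded prior would protect Anna and Clara, and which priors would. We answer both questions for the posterior mean in the normal linear model.

Section 2 characterizes the priors that avoid overshoot (Theorem 1). It then extends Jordan's Theorem 2 to independent and to many hierarchical priors (Theorem 2), and his Theorem 1 to symmetric independent priors (Theorem 3). Theorems 4 and 5 determine the priors that never amplify the MLE. Section 3 treats prevalence and examples, Section 4 explains the geometry, and Section 5 discusses consequences and limitations.

## 2. Theoretical Analysis

Let $X$ be a $k\times p$ matrix of full column rank, with $p\ge2$, and let

$$y=X\beta+\epsilon,\qquad \epsilon\mid\beta\sim N(0,tI),\qquad \beta\sim\Pi .$$

The prior $\Pi$ is any probability measure on $\mathbb R^p$, and $E$ denotes expectation under $\Pi$. Zero is the reference point for shrinkage. Known offsets and unequal error variances with known ratios can be absorbed into $y$ and $X$.

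Put $A=X^TX$ and $V=A^{-1}$, and let $z=VX^Ty$ be the MLE. Write $\langle x,x'\rangle=x^TAx'$, with norm $\|\cdot\|$. Orthogonal projections and reflections refer to this inner product, while $|\cdot|$ is the ordinary Euclidean norm. The estimate at level $t$ is

$$\hat\beta(t)=\frac{E[\beta\, e^{-\|z-\beta\|^2/2t}]}{E[e^{-\|z-\beta\|^2/2t}]}\quad(t>0),\qquad \hat\beta(0)=z. \tag{1}$$

It exists without moment assumptions. For $\Pi=N(0,I)$ it equals $(X^TX+tI)^{-1}X^Ty$, the estimate studied by Jordan.

Fix a component $i$, and write $b=\beta_i$ and $\gamma=\beta_{-i}$ for this component and the remaining ones. For $t<t'$, *reverse shrinkage* means $|\hat\beta_i(t')|>|\hat\beta_i(t)|$, and *overshoot* means $\hat\beta_i(t')\hat\beta_i(t)<0$. We will establish both in a strong form.

**Definition.** A pair of levels $0\le t<t'$ is *critical* if, for every $K>0$, each of the inequalities

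$$\hat\beta_i(t')/\hat\beta_i(t)>K,\qquad \hat\beta_i(t')/\hat\beta_i(t)<-K$$

holds on a nonempty open set of responses.

Such sets have positive probability under every true $\beta$. Since $y\mapsto z$ is linear and onto, it suffices to find open sets of values of $z$.

We use the following notation:

$$v=Ve_i/V_{ii},\qquad c=v_{-i},\qquad a=(Ae_i)_{-i},\qquad H_i=\{x:x_i=0\}.$$

The conditions $a=0$ and $c=0$ are equivalent, and both say that the $i$-th column of $X$ is orthogonal, in the ordinary sense, to the others. Because $\langle v,x\rangle=x_i/V_{ii}$, the vector $v$ is normal to $H_i$. The reflection in $H_i$ is

$$R_ix=x-2x_iv .$$

For $t>0$, the sign of $\hat\beta_i(t)$ is that of

$$N(t,z)=E\big[b\,e^{-\|z-\beta\|^2/2t}\big].$$

This integral is holomorphic in $1/t$ on the right half-plane, so $N$ is real analytic in $t>0$.

### 2.1. Case 1: Arbitrary Priors

Define the measures $\nu_+=\max(b,0)\,\Pi$ and $\nu_-=\max(-b,0)\,\Pi$. They are mutually singular and finite on bounded sets.

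Write an affine hyperplane as $H=\{\ell=0\}$, where $\ell(x)=\langle n,x\rangle-d$ and $\|n\|=1$. Its reflection is $Rx=x-2\ell(x)n$. We call $H$ a *mirror* for component $i$ if, for one of the two orientations of $\ell$,

$$R\nu_+=\nu_-\qquad\text{and}\qquad \ell>0\quad\nu_+\text{-almost everywhere.}$$

Here $R\nu_+$ denotes the image measure. The map $R_i$ changes the sign of $b$ and fixes $H_i$ pointwise. Hence $H_i$ is a mirror exactly when $\Pi$ is invariant under $R_i$.

**Theorem 1.** *Let $\Pi$ be any prior.*

*(a) If $\Pi$ is invariant under $R_i$, then $z_i\hat\beta_i(t')\ge0$ for all $z$ and all $t'>0$. Otherwise, the levels $t'>0$ for which $(0,t')$ is not critical have no accumulation point in $(0,\infty)$.*

*(b) Let $t>0$, and let $b$ take both signs with positive probability. If there is a mirror $\{\ell=0\}$, then $\hat\beta_i(t')$ has the sign of $\ell(z)$ for all $z$ and all $t'>0$. Otherwise, $(t,t')$ is critical for all $t'>t$, with finitely many exceptions in each bounded interval.*

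*Remark.* If $\Pi$ has full support, a mirror must satisfy $\ell\ge0$ on $\{x_i>0\}$ and $\ell\le0$ on $\{x_i<0\}$. It therefore equals $H_i$, and the conditions in (a) and (b) coincide.

The proof uses three lemmas.

**Lemma 1.** *Let $0\le t<t'$. If $t>0$, assume that $b$ takes both signs. Then on each line $r\mapsto z+rv$, the function $\hat\beta_i(t)$ has exactly one zero, and is negative before it and positive after it. If some $z$ satisfies $\hat\beta_i(t)=0\ne\hat\beta_i(t')$, then $(t,t')$ is critical.*

*Proof.* The first claim is clear for $t=0$. For $t>0$, $N(t,z+rv)$ is a positive multiple of

$$E\big[b\,e^{rb/(tV_{ii})}e^{-\|z-\beta\|^2/2t}\big],$$

which increases strictly from $-\infty$ to $\infty$. For the second claim, approach the given $z$ along this line from either side. The ratio $\hat\beta_i(t')/\hat\beta_i(t)$ tends to $+\infty$ on one side and to $-\infty$ on the other. Continuity in $z$ provides the open sets. □

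**Lemma 2.** *Let $H=\{\ell=0\}$ have projection $P$ and reflection $R$.*

*(a) If $N(t,\cdot)$ vanishes on $H$, then for all bounded Borel sets $B\subset H$,*

$$E\big[b\,e^{-\ell(\beta)^2/2t}\,1_B(P\beta)\big]=0. \tag{2}$$

*(b) If $N(t_0/m,\cdot)$ vanishes on $H$ for some $t_0>0$ and all $m=1,2,\dots$, then $R\nu_+=\nu_-$.*

*Proof.* (a) Fix $z_0\in H$ and put $q=P\beta-z_0$. For $w$ orthogonal to $n$,

$$0=N(t,z_0+tw)=e^{-t\|w\|^2/2}\,E\big[b\,e^{-(\ell(\beta)^2+\|q\|^2)/2t}\,e^{\langle w,q\rangle}\big].$$

Thus the image under $q$ of the finite signed measure $b\,e^{-(\ell^2+\|q\|^2)/2t}\,\Pi$ has zero Laplace transform, and so vanishes. Integrating $e^{\|q\|^2/2t}1_B(z_0+q)$ against it gives (2).

(b) Put $\xi=e^{-\ell(\beta)^2/2t_0}\in(0,1]$. By (2), the image under $\xi$ of the finite signed measure $b\,\xi\,1_B(P\beta)\,\Pi$ has all moments zero. By the Weierstrass approximation theorem, this image vanishes. It follows that $E[b\,1_B(P\beta)1_D(|\ell(\beta)|)]=0$ for all bounded Borel sets $B$ and $D$.

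So $\nu_+$ and $\nu_-$ have the same image under $x\mapsto(Px,|\ell(x)|)$. The fibers of this map are the sets $\{x,Rx\}$, and hence $\nu_++R\nu_+=\nu_-+R\nu_-$. On bounded sets this reads $\nu_+-\nu_-=R\nu_--R\nu_+$. Each side is a difference of mutually singular measures, so $R\nu_+=\nu_-$. □

The next lemma shows that a zero set which does not move with the level must be flat.

**Lemma 3.** *Let $b$ take both signs, let $t>0$, and put $S=\{z:N(t,z)=0\}$. If $N(t',\cdot)$ vanishes on $S$ for all $t'>0$, then $S$ is an affine hyperplane not parallel to $v$.*

*Proof.* For $0<s\le1$, define

$$g_s=E\big[b\beta\, e^{-s\|\beta\|^2/2}\big],\qquad M_s=(g_s)_i=E\big[b^2e^{-s\|\beta\|^2/2}\big]\ge M_1>0 .$$

For $z\in S$, the equation $N(1/s,z)=0$ gives

$$0=E\big[b\,e^{s\langle z,\beta\rangle}e^{-s\|\beta\|^2/2}\big]=E\big[b\,e^{-s\|\beta\|^2/2}\big]+s\langle z,g_s\rangle+\varepsilon_s(z), \tag{3}$$

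where $\varepsilon_s(z)$ is the Taylor remainder. From $|e^x-1-x|\le x^2e^{|x|}/2$ and the Cauchy–Schwarz inequality,

$$\frac{|\varepsilon_s(z)|}{s}\le\frac{\|z\|^2}{2}\,M_s^{1/2}\Big(E\big[s^2\|\beta\|^4e^{2s\|z\|\|\beta\|-s\|\beta\|^2/2}\big]\Big)^{1/2}.$$

With $x=\sqrt s\,\|\beta\|$, the last integrand is at most $x^4e^{2\|z\|x-x^2/2}$. It is therefore uniformly bounded, and it tends to zero pointwise as $s\to0$. Since $M_1\le M_s\le V_{ii}^{1/2}\|g_s\|$, we obtain $\varepsilon_s(z)/s=o(\|g_s\|)$.

Subtracting (3) for two points $z,z'\in S$ yields $\langle z-z',\,g_s/\|g_s\|\rangle\to0$. Any limit point of $g_s/\|g_s\|$ is thus a unit vector orthogonal to all differences of points of $S$. So $S$ lies in a hyperplane. By Lemma 1, $S$ meets every line parallel to $v$. The hyperplane is therefore not parallel to $v$, meets each such line once, and equals $S$. □

*Proof of Theorem 1.* If $\{\ell=0\}$ is a mirror, then

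$$N(t',z)=\int\Big(e^{-\|z-x\|^2/2t'}-e^{-\|z-Rx\|^2/2t'}\Big)\nu_+(dx).$$

Since $\|z-Rx\|^2-\|z-x\|^2=4\ell(z)\ell(x)$, the integrand has the sign of $\ell(z)$ almost everywhere. This proves the first assertions of (a) and (b).

Suppose $\Pi$ is not invariant under $R_i$. By Lemma 2(b), there is a $z\in H_i$ for which $N(\cdot,z)$ is not identically zero. Its zeros are isolated in $(0,\infty)$, and Lemma 1 completes (a).

For (b), let $S$ be the zero set of $N(t,\cdot)$. If $N(\cdot,z)$ is not identically zero for some $z\in S$, analyticity and Lemma 1 give the asserted critical pairs. It remains to show that otherwise there is a mirror.

In that case, Lemma 3 gives $S=\{\ell=0\}$, which we orient so that $\langle n,v\rangle>0$. Lemma 2(b) gives $R\nu_+=\nu_-$. By Lemma 1, $N(t',z)$ has the sign of $\ell(z)$ for all $t'>0$.

Let $f\ge0$ be continuous with compact support in $\{\ell<0\}$, and let $\varphi_{t'}$ be the $N(0,t'V)$ density. Integrating $f$ against $N(t',\cdot)$ shows that $E[b\,(f*\varphi_{t'})(\beta)]\le0$. The function $|x|\,(f*\varphi_{t'})(x)$ is bounded uniformly in $x$ and $t'\le1$. Letting $t'\to0$ therefore gives $E[bf(\beta)]\le0$.

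Hence $\nu_+\le\nu_-$ on $\{\ell<0\}$. Also $\nu_+=\nu_-$ on $S$, which $R$ fixes pointwise. Mutual singularity forces $\nu_+(\ell\le0)=0$, so $S$ is a mirror. □

### 2.2. Case 2: Independent and Sign-Invariant Priors

Most priors in practical use satisfy one of the following assumptions.

- **(P1)** $b$ is independent of $\gamma$.
- **(P2)** $\Pi$ is invariant under $(b,\gamma)\mapsto(-b,\gamma)$. In addition, $E|b|<\infty$ or $\Pi$ has full support.

Assumption (P1) needs no symmetry, density or moments. Assumption (P2) covers conditionally independent components $\beta_j\sim N(0,\lambda_j^2)$ with any joint law of the positive scales $\lambda_j$. An example is the horseshoe prior with a random global scale.

**Theorem 2.** *Assume (P1) or (P2). Let $b$ take both signs, and suppose that $a^T\gamma$ is not almost surely constant on $\{b\ne0\}$. Then:*

*(a) The pair $(0,t')$ is critical for every $t'>0$.*

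*(b) For every $t>0$, the pair $(t,t')$ is critical for all $t'>t$, with finitely many exceptions in each bounded interval.*

*Remark.* If $\Pi$ has a density, or has independent nondegenerate components, the condition on $a^T\gamma$ reduces to $a\ne0$. This is the hypothesis of Jordan's Theorem 2, namely that the $i$-th column of $(X^TX+tI)^{-1}$ is not a multiple of $e_i$. His theorem follows by taking $\Pi=N(0,I)$ and replacing $y$ by $-y$ if necessary. The condition $a\neq0$ cannot be dropped. If $a=0$, then $R_i$ is the sign change of $b$, and Theorem 1 rules out overshoot for every sign-invariant prior.

*Proof.* (a) Suppose $(0,t')$ is not critical. By Lemma 1, $N(t',\cdot)$ vanishes on $H_i$. Put $w(b)=e^{-b^2/(2t'V_{ii})}$. The projection of $\beta$ on $H_i$ has nonconstant part $\gamma-bc$, and $bw(b)$ is bounded. So (2) gives $E[bw(b)\mid\gamma-bc]=0$.

The hypothesis implies $a\ne0$, and hence $c\ne0$. With $\zeta=c^T\gamma/|c|^2$, we get

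$$E\big[b\,w(b)\,e^{\mathrm i\theta(\zeta-b)}\big]=0\qquad\text{for all real }\theta. \tag{4}$$

Under (P1), the expectation factors, and $Ee^{\mathrm i\theta\zeta}\ne0$ near $\theta=0$. Thus $E[bw(b)e^{-\mathrm i\theta b}]$ vanishes near zero, and differentiation gives $E[b^2w(b)]=0$.

Under (P2), symmetry turns (4) into $E[bw(b)\sin(\theta b)e^{\mathrm i\theta\zeta}]=0$. Dividing by $\theta$ and letting $\theta\to0$ again gives $E[b^2w(b)]=0$. In both cases $b=0$ almost surely, a contradiction.

(b) By Theorem 1, it suffices to exclude a mirror. Under full support the mirror would be $H_i$, which contradicts (a). So assume (P1), or (P2) with $E|b|<\infty$, and let $\{\ell=0\}$ be a mirror. Under (P1), the supports of $\nu_\pm$ are products $B_\pm\times\Gamma$, where $\Gamma$ is the support of $\gamma$. The reflection $R$ maps one onto the other.

*Step 1. There is a positive $R$-invariant weight $g$ such that $\mu_\pm=g\nu_\pm$ are finite and have the same $\gamma$-marginal.*

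If $E|b|<\infty$, take $g=1$. Under (P2), the marginals agree by symmetry. Under (P1), both are multiples of the law of $\gamma$, and their masses agree because $R\nu_+=\nu_-$.

Now assume (P1) and $E|b|=\infty$. Then both $\nu_\pm$ are infinite, so $B_+$ is unbounded. Write $\ell=\alpha b+u^T\gamma-d$. We have $\ell>0$ almost everywhere for $\nu_+$, and $\ell<0$ almost everywhere for $\nu_-$. By the product structure, $\alpha>0$ and $u^T\gamma$ is bounded on $\Gamma$.

The reflection changes $u^T\gamma$ by $-2\ell\,u^Tn_{-i}$, and $\ell$ is unbounded on $B_+\times\Gamma$. Hence $u^Tn_{-i}=0$, which means that $R$ preserves $u^T\gamma$.

Take $g=e^{-\ell^2}$. Then $bg$ is bounded on the support of $\Pi$, so $\mu_\pm$ are finite. Their $\gamma$-marginals have densities of the form $f_\pm(u^T\gamma)$ with respect to the law of $\gamma$. Since $R\mu_+=\mu_-$ and $R$ preserves $u^T\gamma$, these densities agree almost surely.

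*Step 2. The normal $n$ is a multiple of $e_i$.*

The reflection sends $\gamma$ to $\gamma-2\ell\,n_{-i}$. If $n_{-i}\ne0$, it strictly decreases $\arctan(n_{-i}^T\gamma)$ almost everywhere for $\mu_+$. But this function has the same integral under $\mu_+$ and under $\mu_-=R\mu_+$. So $n_{-i}=0$.

*Step 3. Conclusion.*

By Step 2,

$$R(b,\gamma)=(-b-h(\gamma),\,\gamma),\qquad h(\gamma)=2a^T\gamma/A_{ii}+\text{constant}.$$

Under (P1), comparing supports gives $h(\gamma)=-\min B_+-\max B_-$ for all $\gamma\in\Gamma$.

Under (P2), the map $(b,\gamma)\mapsto(b+h(\gamma),\gamma)$ preserves the finite measure $\nu_+$. Thus

$$\int\operatorname{sgn}(h)\,\big(\arctan(b+h)-\arctan b\big)\,d\nu_+=0 .$$

So $h=0$ almost everywhere for $\nu_+$, and by symmetry also for $\nu_-$.

In both cases $a^T\gamma$ is almost surely constant on $\{b\ne0\}$, contrary to the hypothesis. □

### 2.3. Case 3: Positive Estimates on All Dimensions

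Jordan's Theorem 1 also requires that no initial estimate lie below zero. To extend it, let $C_t$ be the posterior covariance matrix at $y=0$ for $t>0$, and put $C_0=V$. For $\Pi=N(0,I)$, the matrix $C_t$ is a positive multiple of $(X^TX+tI)^{-1}$.

**Theorem 3.** *Let the components of $\beta$ be independent, nondegenerate and symmetric about zero. Let $t\ge0$. Suppose that, for some $j\ne i$, one of the following holds:*

*(i) $[C_{t'}C_t^{-1}]_{ij}>0$ for some $t'>t$;*

*(ii) $[C_t^{-1}]_{ij}>0$.*

*Then there is a $t'>t$ such that, for every $K>0$, there is a nonempty open set of responses on which all entries of $\hat\beta(t)$ are positive and $\hat\beta_i(t')>K\hat\beta_i(t)$.*

*Remark.* For $\Pi=N(0,I)$, the matrix in (i) is a positive multiple of $I-(t'-t)(A+t'I)^{-1}$. A negative entry in the $i$-th column of $(A+tI)^{-1}$ thus gives (i) for $t'$ close to $t$, and Jordan's Theorem 1 follows. Condition (ii) adds cases even for this prior. For example, at $t=0$,

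$$V=\begin{pmatrix}2&1&0\\1&2&1\\0&1&2\end{pmatrix}$$

has no negative entry, but $[V^{-1}]_{13}=1/4>0$.

*Proof.* The prior is not concentrated on a hyperplane, so each $C_t$ is positive definite.

Assume (i). The map $z\mapsto\hat\beta(t)$ is smooth and vanishes at zero. Its Jacobian there is a positive multiple of $C_tA$. We may therefore use $x=\hat\beta(t)$ as a local coordinate and write $\hat\beta_i(t')=F(x)$. Then $F(0)=0$, and (i) says that $\partial_jF(0)>0$. Fix a small $\varepsilon>0$ with $F(\varepsilon e_j)>0$. All $x$ with positive entries that are sufficiently close to $\varepsilon e_j$ satisfy $F(x)>Kx_i$.

We now show that (ii) implies (i). The $i$-th row of $C_{1/s}$ is a positive multiple of the vector with entries

$$D_l(s)=E\big[b\beta_l\,e^{-s\|\beta\|^2/2}\big].$$

It suffices to find a sequence $s\to0$ along which $D_l/D_i\to0$ for all $l\ne i$. Along such a sequence, $[C_{1/s}C_t^{-1}]_{ij}/[C_{1/s}]_{ii}$ tends to $[C_t^{-1}]_{ij}$.

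Let $\lambda\le\Lambda$ be the extreme eigenvalues of $A$, and put $M(s)=E[b^2e^{-sb^2/2}]$. Independence gives

$$D_i(s)\ge M(\Lambda s)\,E\big[e^{-s\Lambda|\gamma|^2/2}\big]=M(\Lambda s)(1-o(1)).$$

For $l\ne i$, average over the sign of $b$. Changing this sign changes $\|\beta\|^2$ by $-4b\,a^T\gamma$. Using $|e^{-x}-e^{-x'}|\le|x-x'|e^{-\min(x,x')}$ and then bounded convergence, we find

$$|D_l(s)|\le|a|\,M(\lambda s)\,E\big[s|\gamma|^2e^{-s\lambda|\gamma|^2/2}\big]=o(M(\lambda s)).$$

It remains to check that $M(\lambda s)/M(\Lambda s)$ does not tend to infinity as $s\to0$. If it did, then $q=\Lambda/\lambda>1$ and $M(s/q)\ge q^2M(s)$ for all small $s$. Iteration gives $M(s/q^m)\ge q^{2m}M(s)$. For large $m$, this contradicts the elementary bound $M(s/q^m)\le q^m/s$. □

The following corollary carries Jordan's result on nonnegative loadings over to all of these priors.

**Corollary 1.** *Let $\Pi$ be as in Theorem 3. Suppose that $X$ is nonnegative and that some row has two positive entries. Then, for every $t\ge0$, the conclusion of Theorem 3 holds for at least two components.*

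*Proof.* For $t=0$, condition (ii) is $A_{ij}>0$, which holds for some pair.

Let $t>0$, and put $W=\sum_{j<l}A_{jl}\beta_j\beta_l$. For $0\le\theta\le1$, let $E_\theta$ refer to the probability measure proportional to

$$\exp\Big(-\frac{1}{2t}\sum_jA_{jj}\beta_j^2-\frac{\theta}{t}W\Big)\,\Pi .$$

The quadratic form in the exponent is negative definite, so all moments exist. Symmetry and independence give $E_0W=0$ and $E_0W^2>0$. Consequently

$$\frac{d}{d\theta}E_\theta W=-\operatorname{Var}_\theta(W)/t<0,\qquad\text{so that}\qquad\sum_{j<l}A_{jl}[C_t]_{jl}=E_1W<0 .$$

Thus $C_t$ has a negative entry. By result A1 of Appendix A, the symmetric matrix $C_t^{-1}$ has a positive off-diagonal entry. Condition (ii) holds for both of its indices. □

### 2.4. Priors Without Reverse Shrinkage

We now ask which priors never amplify the MLE. Call a law on $\mathbb R$ *symmetric unimodal* if it is symmetric about zero and its distribution function is concave on $(0,\infty)$. An atom at zero is allowed.

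**Theorem 4.** *For any prior and any $t_0>0$, the following are equivalent.*

*(i) $|\hat\beta_i(t)|\le|z_i|$ for all $z$ and all $t>0$.*

*(ii) $|\hat\beta_i(t_0/m)|\le|z_i|$ for all $z$ and all $m=1,2,\dots$.*

*(iii) The conditional law of $b$ given $U=\gamma-bc$ is almost surely symmetric unimodal.*

*Remark.* The level $t_0/m$ corresponds to averaging $m$ independent replications of the test.

*Proof.* Let $f_t$ be the marginal density of $z$. With $Px=x-x_iv$,

$$f_t(z)\propto E\big[e^{-(z_i-b)^2/(2tV_{ii})}\,e^{-\|Pz-P\beta\|^2/2t}\big]. \tag{5}$$

Differentiating in the direction $v$ gives Tweedie's formula (see Efron, 2011):

$$\hat\beta_i(t)=z_i+tV_{ii}\,\partial_v\log f_t(z). \tag{6}$$

Assume (iii). Since $R_i$ acts as $(b,U)\mapsto(-b,U)$, the prior is invariant under $R_i$. By Theorem 1, $z_i\hat\beta_i(t)\ge0$, and continuity gives $\hat\beta_i(t)=0$ on $H_i$. Now condition on $U$ in (5). By result A2, the restriction of $f_t$ to any line parallel to $v$ is a mixture of functions that are nonincreasing in $|z_i|$. Equation (6) then gives (i). Clearly (i) implies (ii).

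Assume (ii). Then $N(t_0/m,\cdot)$ vanishes on $H_i$ for all $m$. By Lemma 2(b), $\Pi$ is invariant under $R_i$, so the conditional laws are symmetric.

By (6), $\partial_vf_t\le0$ on $\{z_i>0\}$ for $t=t_0/m$. Let $h\ge0$ be continuous with compact support in this half-space, and let $r>0$. Then

$$\int h(z-rv)f_t(z)\,dz\le\int h(z)f_t(z)\,dz .$$

As $m\to\infty$, the law with density $f_t$ converges weakly to $\Pi$. Hence $\Pi(B+rv)\le\Pi(B)$ for every Borel subset $B$ of the half-space.

Apply this to $B=\{x<b\le x+r,\ U\in D\}$, for rational $x,r>0$ and all Borel sets $D$. It follows that, almost surely, the conditional distribution function is midpoint concave on the positive rationals. Being monotone and right-continuous, it is concave on $(0,\infty)$. □

Imposing these conditions on all components at once is very restrictive. Call $X$ *connected* if its columns cannot be split into two nonempty, mutually orthogonal groups. Let $G$ be the group generated by $R_1,\dots,R_p$.

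A prior is *free of overshoot* if $z_i\hat\beta_i(t)\ge0$ for all $i$, $z$ and $t>0$. It is *free of reverse shrinkage* if $|\hat\beta_i(t)|\le|z_i|$ for all $i$, $z$ and $t>0$. It is *elliptical* if it is invariant under all linear isometries of $\|\cdot\|$.

**Theorem 5.** *Let $X$ be connected.*

*(a) Suppose $G$ is infinite. A prior is free of overshoot if and only if it is elliptical. It is free of reverse shrinkage if and only if it is a mixture of the uniform distributions on the ellipsoids*

$$\{x:x^TX^TXx\le r^2\},\qquad r\ge0,$$

*where $r=0$ gives the point mass at zero.*

*(b) Suppose $G$ is finite. A prior is free of overshoot if and only if it is $G$-invariant. The uniform distribution on the convex hull of any nonzero $G$-orbit is free of both effects and is not elliptical.*

*Remark.* Let $r_{jl}=V_{jl}/\sqrt{V_{jj}V_{ll}}$ be the sampling correlation between two components of the MLE. The product $R_jR_l$ is a rotation through $2\arccos r_{jl}$. So $G$ is infinite as soon as one angle $\arccos r_{jl}$ is an irrational multiple of $\pi$. In particular, (a) applies to Lebesgue-almost every design.

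*Proof.* By Theorem 1(a), a prior is free of overshoot exactly when it is $G$-invariant.

The group $G$ is irreducible. Indeed, a subspace invariant under $R_j$ either contains $Ve_j$ or is orthogonal to it. Since $\langle Ve_j,Ve_l\rangle=V_{jl}$, a proper nonzero invariant subspace would make $V$, and hence $A$, block diagonal after a permutation. This contradicts connectedness.

Next, a $G$-invariant convex body meets each line parallel to $Ve_i$ in a segment symmetric about $H_i$, or not at all. Its uniform distribution therefore satisfies Theorem 4(iii) for every $i$. The same holds for mixtures of such distributions and the point mass at zero.

If $G$ is finite, the convex hull of a nonzero orbit is a polytope, and it has interior points by irreducibility. This proves (b).

If $G$ is infinite, result A3 shows that it is dense in the isometry group of $\|\cdot\|$. The isometries preserving $\Pi$ form a closed group, so $G$-invariant priors are elliptical. The preceding argument also shows that the stated mixtures are free of reverse shrinkage.

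Conversely, let $\Pi$ be free of reverse shrinkage. By Theorem 4 it is $G$-invariant, hence elliptical. So $f_t$ depends only on $\|z\|$. By (6) along the ray through $v$, it is nonincreasing in $\|z\|$. Decomposing $f_t$ into its level sets shows that it is the density of $\rho_tW$, where $W$ is uniform on $\{\|x\|\le1\}$ and $\rho_t\ge0$ is independent of $W$.

As $t\to0$, the law of $\rho_tW$ converges to $\Pi$, so the laws of $\rho_t$ are tight. Along a subsequence, $\rho_t$ converges in law to some $\rho$. Thus $\Pi$ is the law of $\rho W$, with $\rho$ independent of $W$. □

## 3. Prevalence and Examples

### 3.1. A Limiting Frequency of Overshoot

Jordan assessed the frequency of the effects by simulation. When the data are weak, the frequency of overshoot has a limit that depends only on the design. Let

$$\kappa_i=\big(1-1/(A_{ii}V_{ii})\big)^{1/2}$$

be the uncentered multiple correlation of the $i$-th column of $X$ with the others.

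**Proposition 1.** *Assume (P1), $Eb=0$, $Eb^2>0$ and $E|\beta|^2<\infty$. Let the true parameter $\beta^*$ be fixed, or drawn from any fixed distribution. Then*

$$\lim_{t\to\infty}\Pr\big(z_i\hat\beta_i(t)<0\big)=\frac{\arcsin\kappa_i}{\pi}.$$

*Proof.* Write $z=\beta^*+\sqrt t\,\xi$ with $\xi\sim N(0,V)$. Then $w=z/\sqrt t$ tends to $\xi$. Put $F_w(x)=e^{\langle w,x\rangle-\|x\|^2/2}$. Since $Eb=0$, the estimate $\hat\beta_i(t)$ has the sign of

$$\sqrt t\,E\big[b\,\big(F_w(\beta/\sqrt t)-1\big)\big],$$

where $w$ is held fixed in the expectation. The functions $F_w$ are Lipschitz, uniformly for bounded $w$. By dominated convergence, the expression tends to $E[b\langle\xi,\beta\rangle]=(A\xi)_i\,Eb^2$.

The centered normal variables $\xi_i$ and $(A\xi)_i$ have correlation $(A_{ii}V_{ii})^{-1/2}$. They therefore have opposite signs with probability $\pi^{-1}\arccos\big((A_{ii}V_{ii})^{-1/2}\big)=\pi^{-1}\arcsin\kappa_i$. □

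### 3.2. The Introductory Test

For the three-item test of Section 1,

$$A=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad R_1\beta=(-\beta_1,\ \beta_1+\beta_2),\qquad R_2\beta=(\beta_1+\beta_2,\ -\beta_2).$$

By Theorem 2, independent Laplace, Cauchy or uniform priors centered at zero all produce both effects relative to the MLE, at every error variance. For the Laplace and uniform priors, the limit in Proposition 1 is $1/6$ for each ability.

Here $r_{12}=-1/2$, and $G$ has six elements. The hexagon

$$\{|\beta_1|\le1,\ |\beta_2|\le1,\ |\beta_1+\beta_2|\le1\}$$

is convex and $G$-invariant. Its uniform distribution is therefore free of both effects, although the uniform distribution on the square $[-1,1]^2$ is not.

Now add a second item that loads on both abilities. Then $r_{12}=-2/3$, and $G$ is infinite by result A4. The hexagon no longer works, and only elliptical priors remain free of overshoot.

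## 4. Geometric Explanation

In the norm $\|\cdot\|$, the likelihood contours are spheres. Up to a positive factor, $N(t,\cdot)$ is then the temperature at time $t$ generated by a hot mass $\nu_+$ and a cold mass $\nu_-$. Its zero set separates the responses scored above zero from those scored below.

If this surface moves, the responses that it passes change sign. Next to its initial position, an estimate close to zero is replaced by one that is not, which gives unbounded amplification. Theorem 1 says that the surface stays fixed only if it is flat and the two masses are mirror images in it.

The usual priors are symmetric under the sign change of $b$. In the geometry of the likelihood, however, this sign change is an oblique reflection unless $a=0$. The relevant symmetry is the orthogonal reflection $R_i$. For almost every design, the $p$ orthogonal reflections together generate a dense set of rotations, which explains Theorem 5.

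## 5. Discussion

The effects described by Jordan do not come from the normal shape of the prior. Under the conditions of Theorem 2, they persist with heavy tails, bounded support, atoms and hierarchical scales.

For almost every design, avoiding them at all error variances requires a prior whose shape is dictated by the design. Zellner's (1986) $g$-prior $N(0,g(X^TX)^{-1})$ and its mixtures over $g$ are such priors. In testing, this means that the prior must follow the item loadings, and so in general cannot also describe the distribution of abilities in the population.

The results have the following limitations.

- When the baseline $t$ is positive, Theorems 1 and 2 allow a discrete set of exceptional levels $t'$. Jordan's Theorem 4 shows that overshoot has no such exceptions for the normal prior. We have removed them under (P1) and (P2) only for the baseline $t=0$.
- We vary the error variance with the prior held fixed. For normal priors this is equivalent to rescaling the prior. For other priors the two paths differ, although Theorem 2(a) covers every rescaled prior as well.
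- Theorems 4 and 5 concern infinitely many levels. They do not classify the priors that behave well at a single level.
- We treat normal errors and posterior means. Posterior modes can behave differently. For instance, lasso paths are monotone when $(X^TX)^{-1}$ is strictly diagonally dominant (see Duan et al., 2011), whereas the posterior mean under the same Laplace prior falls under Theorem 2.

## A. Results Used from the Literature

**A1** (Berman & Plemmons, 1994, Chapter 6). A symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse.

**A2** (Wintner's theorem; see Dharmadhikari & Joag-Dev, 1988, Chapter 1). The convolution of two symmetric unimodal laws on $\mathbb R$ is symmetric unimodal.

**A3** (Eaton & Perlman, 1977). If the smallest closed subgroup of $O(p)$ containing a given set of reflections is infinite and irreducible, then it equals $O(p)$.

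**A4** (Niven, 1956). If $\theta/\pi$ and $\cos\theta$ are both rational, then $\cos\theta\in\{0,\pm\tfrac12,\pm1\}$.

## B. Relation to Other Characterizations

Chambers and Healy (2012) show in one dimension that a prior density must be symmetric and quasiconcave if the posterior mean is to lie between prior mean and signal for all symmetric quasiconcave error densities. Theorem 4 is a multivariate counterpart that uses only normal errors and assumes no density. For normal priors, Theorem 5(a) gives the proportionality of covariances that also appears in Chen et al. (2020).

Lemma 2 is a version, for measures, of the classical odd reflection principle for the heat equation and for spherical means. Agranovsky and Quinto (1996) relate the sets on which circular means vanish to finite reflection groups. Magnanini and Sakaguchi (2010) characterize hyperplanes through stationary isothermic surfaces in a boundary value problem. Lemma 3 is in the same spirit, but its proof is direct and uses the particular form $b\,\Pi$ of the initial measure.
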